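\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hY}{\hat{\bar Y}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\phiF}{\phi^{\mathrm F}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf The Price of Exactness between Sharp and Weak Null Hypotheses in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a completely randomized experiment, the studentized Fisher randomization test (FRT) is exact under a sharp null hypothesis, which restricts every unit. It is only asymptotically valid under a weak null hypothesis, which restricts an average. We ask how far exactness can be pushed toward the weak null hypothesis when outcomes are unbounded. We consider all hypotheses that set $r$ weighted averages of the unit-level effects to zero, one of them being the ordinary average. We measure power in large populations of i.i.d.\ units with four moments. For any contrast matrix involving all arms and any level $\alpha\le0.05$, the smallest loss of power relative to the FRT, over all such hypotheses and all exact tests, is positive and equals $\exp\{-(\lambda/2+o(1))r\}$ as $r$ grows. The constant is explicit: $\lambda/2\approx0.213$ for two equal arms at the 5\% level. The rate is attained by testing for zero average effects in $r$ strata. Exactness can be had at no asymptotic cost if and only if $r$ diverges with the sample size, however slowly. For two equal arms at the 5\% level, five averages are necessary and sufficient for a consistent exact test. Our construction uses a worst-case critical value, for which we give the limit but no algorithm.
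\end{abstract}

\section{Introduction to Exactness beyond Sharp Null Hypotheses}

\subsection{Literature Review}

\citet{WD} showed that one test can serve two null hypotheses in a multi-arm experiment. Their FRT imputes the missing potential outcomes under constant effects and uses a studentized statistic. It is exact if the imputation is correct, and asymptotically conservative if the effects are correct only on average. \citet{ZD} and \citet{CF} obtained the same pair of guarantees for covariate-adjusted and prepivoted statistics. The two hypotheses are far apart. With two arms and $N$ units, the first imposes $N$ linear constraints on the effects and the second imposes one.

Exact tests of the weak null hypothesis itself restrict the outcomes. For binary outcomes, \citet{RH} maximized over compatible sharp null hypotheses, and \citet{SDT} recently proved that a single FRT suffices in balanced designs. For outcomes with known bounds, \citet{Sandoval} and \citet{Freidling} used concentration inequalities. The situation parallels i.i.d.\ sampling, where exact inference on a mean can be efficient under known bounds \citep{RW} and is impossible without restrictions \citep{BS}. \citet{CKW} studied studentized inference in experiments where a few units dominate the variation.

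For unrestricted outcomes, one strengthens the hypothesis instead. \citet{DFM} maximized $p$-values over low-dimensional families of sharp null hypotheses. Wu and Ding cautioned that such maximization loses power for high-dimensional families. \citet{CDLM} tested bounds on the individual effects and their quantiles. Nearest to our setting are the tests of \citet{IM} and \citet{CRS}, which are computed from $r$ group-level estimates. If exactly half of each of $r$ strata is treated, each stratum's estimation error is symmetric, so a sign-change test is exact for zero average effects in all strata. This argument needs the symmetric design. It also calibrates the test from only $r$ numbers, which in the case of the $t$ test costs power of order $1/r$.

\subsection{Our Contributions}

We study the hypotheses that set $r$ weighted averages of the effects to zero and imply the weak null hypothesis. A test must be exact for all real potential outcomes satisfying the hypothesis. We work with complete randomization, contrasts involving every arm, and levels $\alpha\le0.05$. We compare power with that of the studentized FRT in populations of i.i.d.\ units with four moments.

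First, we prove a lower bound. Whatever the $r$ averages and whatever the exact test, its limiting power falls short of the FRT's by at least $\exp\{-(\lambda/2+o(1))r\}$ under some constant effect. Here $\lambda$ is the noncentrality at which the $\chi^2$ test has power $\alpha/q$, and $1-q$ is the share of the smallest arm.

Second, we construct a test with the same exponent. It is exact when the average effect is zero in each of $r$ strata. It rejects only when the FRT does, so it keeps the asymptotic guarantee under the weak null hypothesis.

Third, we find two thresholds. Exactness can be asymptotically free if and only if $r\to\infty$. A consistent exact test exists for some choice of averages if $q^r<\alpha$, and for none if $q^r>\alpha$.

The idea of hiding a rare outlier goes back to \citet{BS}, and worst-case calibration is classical. We are not aware of an earlier bound on the price of exactness that holds over all choices of $r$ constraints, or of an exact test whose price is exponentially small in $r$.

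\subsection{Organization and Notation}

Section \ref{s:fw} sets up the problem. Section \ref{s:main} gives the matching bounds, Section \ref{s:sc} gives the thresholds and examples, and Section \ref{s:disc} discusses limitations. All proofs are in the supplementary material that follows the references.

We write $|\cdot|$ for the Euclidean norm or the size of a set, $1_n$ for a vector of ones, and $1(\cdot)$ for an indicator. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. The standard Normal distribution function is $\Phi$. We write $\chi^2_m(s)$ for a $\chi^2_m$ variable with noncentrality $s$, and $\chi_m$ for the square root of a central one.

\section{Framework}\label{s:fw}

\subsection{The Studentized FRT}

Unit $i$ has potential outcomes $Y_i=(Y_i(1),\ldots,Y_i(J))\tp\in\RR^J$. The table $Y=(Y_1,\ldots,Y_N)$ has mean $\bar Y$ and covariance matrix $S$, with divisor $N-1$. The assignment $W=(W_1,\ldots,W_N)$ is uniform among those placing $N_j$ units in arm $j$, where $N_j/N\to p_j\in(0,1)$. We observe $W$ and $Y_i^\obs=Y_i(W_i)$. The arms have sample means $\hY=(\hY(1),\ldots,\hY(J))\tp$ and sample variances $\hat S(j,j)$. Neyman's covariance formula is
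\begin{equation}\label{e:cov}
\Cov(\hY)=\diag\{S(j,j)/N_j\}-S/N.
\end{equation}

Fix $x\in\RR^m$ and an $m\times J$ matrix $C$ of rank $m$ with $C1_J=0$. We assume throughout that its columns $C_1,\ldots,C_J$ are nonzero and that $0<\alpha\le0.05$. Measure the effect for unit $i$ from its null value by $\tau_i=CY_i-x$. The weak null hypothesis is $\sum_i\tau_i=0$. The studentized statistic is
\[
X^2=\|C\hY-x\|^2,\qquad\text{where }\ \|y\|^2=y\tp\big[C\diag\{\hat S(j,j)/N_j\}C\tp\big]^{-1}y.
\]
We set $X^2=0$ if a sample variance vanishes. Let $\phiF_N$ indicate that the FRT of Wu and Ding based on $X^2$ rejects at level $\alpha$. Let $c$ be the upper $\alpha$ quantile of $\chi_m^2$. We use the following known facts.

\begin{prop}[\citealp{LD}; Propositions 2 and 3 and Theorem 1 of \citealp{WD}]\label{p:known}
Suppose that $\bar Y$ and $S$ converge, the limiting variances are positive, and $\max_{i,j}\{Y_i(j)-\bar Y(j)\}^2/N\to0$. Then $\hat S(j,j)-S(j,j)\to0$ in probability, and $N^{1/2}(\hY-\bar Y)$ is asymptotically Normal with mean zero and covariance $\lim N\Cov(\hY)$. If the fourth central moments are also bounded, the randomization distribution of $X^2$ converges to $\chi^2_m$ almost surely, whether or not the weak null hypothesis holds.
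\end{prop}

\subsection{Intermediate Null Hypotheses}

Let $Z$ be a known $N\times r$ matrix whose column space contains $1_N$. We call
\[
H_0(Z):\quad\sum_{i=1}^NZ_{ih}\tau_i=0\qquad(h=1,\ldots,r)
\]
a null hypothesis of \emph{order} $r$. Order $1$ gives the weak null hypothesis, and $Z=I_N$ gives $\tau_i=0$ for all $i$. If $Z$ consists of stratum indicators, $H_0(Z)$ is the weak null hypothesis within every stratum. When $m=1$, every linear subspace of effect vectors inside the weak null hypothesis has the form $H_0(Z)$, with $r$ its codimension in $\RR^N$.

A test is a measurable function $\phi_N$ of the observed data with values in $[0,1]$. It is \emph{exact} for $H_0(Z)$ if $\EE\phi_N\le\alpha$ for every table satisfying $H_0(Z)$. Here only $W$ is random, and there are no other conditions on the table.

\subsection{The Price of Exactness}

To compare power we use \emph{reference populations} $Y_i=\mu_N+\varepsilon_i$. Here $(\mu_N)$ is any convergent sequence in $\RR^J$. The $\varepsilon_i$ are i.i.d.\ vectors, independent of $W$, with mean zero, positive variances and finite fourth moments. This class includes local and fixed alternatives, and constant and heterogeneous effects. In a reference population, probabilities average over $W$ and the $\varepsilon_i$.

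The \emph{loss} of a sequence of tests is
\[
\mathcal L(\phi)=\sup\ \limsup_{N\to\infty}\ (\EE\phiF_N-\EE\phi_N),
\]
with the supremum over reference populations. The \emph{price} $\Delta(r)$ is the infimum of $\mathcal L(\phi)$ over all sequences $(Z_N,\phi_N)$ such that $H_0(Z_N)$ has order $r$ and $\phi_N$ is exact for it. Thus the analyst may choose both the hypothesis and the test.

\section{Matching Bounds}\label{s:main}

Let $j_0$ be an arm with the smallest $p_j$. Define $q\in[1/2,1)$, the power function $\beta$, and $\lambda>0$ by
\[
q=1-p_{j_0},\qquad\beta(s)=\PP\{\chi^2_m(s)>c\},\qquad\beta(\lambda)=\alpha/q.
\]

\begin{thm}\label{t:main}
For $\alpha\le0.05$ and $C$ without zero columns, $\Delta(r)>0$ for every $r$, and
\[
\lim_{r\to\infty}\frac{\log\Delta(r)}{r}=-\frac\lambda2.
\]
\end{thm}

The next two subsections give the two halves of this result.

\subsection{A Lower Bound for All Hypotheses and All Tests}

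\begin{thm}\label{t:lower}
For each $s>\lambda$ there are constants $a>0$ and $b\in\RR$, depending only on $(m,\alpha,q,s)$, with the following property. Fix $r$, and let $\phi_N$ be exact for a hypothesis $H_0(Z_N)$ of order $r$. Then in some reference population with constant effects and Normal outcomes,
\[
\liminf_{N\to\infty}\ (\EE\phiF_N-\EE\phi_N)\ge a\,\Phi\{b-(sr)^{1/2}\}.
\]
The same holds along any subsequence of sample sizes.
\end{thm}

The idea is as follows. One outlying potential outcome in arm $j_0$ goes unobserved with probability about $q$. It can cancel a visible average effect with noncentrality $s$. When the outlier is hidden, an exact test may reject with probability at most about $\alpha/q$, whereas the FRT rejects with probability about $\beta(s)$. For $s>\lambda$, the exact test must therefore give up some of the FRT's rejections.

The remaining constraints help the analyst, because they force the visible effects to be uneven. Their help is limited, because some unit has leverage at most $r/N$ in $Z$. An outlier at that unit needs visible effects of total noncentrality only $sr$. Constant effects imitate such a pattern with probability about $e^{-sr/2}$.

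\subsection{A Test Attaining the Exponent}\label{s:test}

Let $K$ be the largest integer with $q^K\ge\alpha$, and let $r>K$. Put unit $i$ in stratum $h$ if $i\equiv h\pmod r$, and let $Z_N$ consist of the $r$ stratum indicators. The design remains completely randomized. We supplement the FRT with two checks on the residuals $e_i=Y_i^\obs-\hY(W_i)$.

The first check requires that no observed unit dominate its arm:
\[
G_1:\quad0<\max_{i:W_i=j}e_i^2\le N^{-1/4}\sum_{i:W_i=j}e_i^2\qquad(j=1,\ldots,J).
\]

The second requires that no few strata drive the estimate. Let $A$ be a nonempty proper set of strata, containing a fraction $\omega_A$ of the units. We write $i\in A$ if unit $i$ lies in one of them. Put $w_i=1$ for $i\in A$ and $w_i=-\omega_A/(1-\omega_A)$ otherwise, so that $\sum_iw_i=0$. Define
\[
B_A=\sum_{j=1}^J\frac{C_j}{N_j}\sum_{i:W_i=j}w_ie_i,\qquad
\hat v_A=\max_j\frac{\sum_{i:W_i=j}w_i^2e_i^2}{\sum_{i:W_i=j}e_i^2}.
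\]
The vector $B_A$ approximates the change in $C\hY$ from deleting the strata in $A$, so $\|B_A\|$ is a deletion diagnostic in the spirit of \citet{Cook}. The check is
\[
G_2:\quad\|B_A\|+(\hat v_A/\alpha)^{1/2}\le(|A|\lambda)^{1/2}\qquad\text{for all $A$ with }1\le|A|\le K,
\]
where $|A|$ counts strata. Let $G$ be the event that both checks pass. Define
\begin{gather}
c_N=\inf\big\{t\ge c:\ \PP(X^2>t,\,G)\le\alpha\text{ for every table satisfying }H_0(Z_N)\big\},\nonumber\\
\phi_N=\phiF_N\cdot1(X^2>c_N,\,G),\label{e:test}
\end{gather}
with $\inf\emptyset=\infty$.

\begin{thm}\label{t:upper}
Fix $r>K$. The test \eqref{e:test} has the following properties.
\begin{itemize}
\item[(i)] It is exact for $H_0(Z_N)$ at every sample size.
\item[(ii)] Its critical value satisfies $c_N\to c$.
\item[(iii)] In every reference population,
\[
\limsup_{N\to\infty}\PP(\phi_N\ne\phiF_N)\le\sum_{k=1}^K\binom rk\PP\big[\chi_m\ge\{\lambda(r-k)\}^{1/2}-\alpha^{-1/2}\big].
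\]
\end{itemize}
\end{thm}

Part (i) holds by construction, and the substance is in part (ii). The worst case ranges over $NJ-mr$ unbounded nuisance parameters. Yet once the two checks are imposed, the usual critical value is asymptotically sufficient. Since $\phi_N\le\phiF_N$, the test is also asymptotically valid under the weak null hypothesis whenever the FRT is.

\section{Thresholds and Special Cases}\label{s:sc}

\subsection{When Exactness Is Free}

\begin{cor}\label{c:free}
Let $(r_N)$ be positive integers. There exist hypotheses of order $r_N$ and exact tests for them with $\mathcal L(\phi)\le0$ if and only if $r_N\to\infty$. In that case the tests can be chosen so that $\phi_N\le\phiF_N$ and $\PP(\phi_N\ne\phiF_N)\to0$ in every reference population.
\end{cor}

\subsection{When an Exact Test Can Be Consistent}

\begin{prop}\label{p:cons}
Fix $r$.
\begin{itemize}
\item[(i)] Suppose $q^r>\alpha$, and let $\phi_N$ be exact for a hypothesis of order $r$. Then $\limsup_N\EE\phi_N\le1-q^r+\alpha<1$ along every sequence of tables in which each $\tau_i$ is a multiple of $C_{j_0}$. When $m=1$, this covers all tables.
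\item[(ii)] Suppose $q^r<\alpha$. Then the hypothesis of Section \ref{s:test} has an exact test $\phi_N\le\phiF_N$ whose power tends to one in every reference population with $\lim C\mu_N\ne x$.
\end{itemize}
\end{prop}

\subsection{Treatment-Control and Factorial Experiments}

For $J=2$, each effect vector $(\tau_1,\ldots,\tau_N)$ is a sharp null hypothesis. The weak null hypothesis is a family of them of dimension $N-1$, and Wu and Ding guarantee exactness at one member. Corollary \ref{c:free} extends exactness, at no asymptotic cost, to a linear family of dimension at least $N-r_N$ for any $r_N\to\infty$. No linear family of bounded codimension allows this.

With two equal arms and $\alpha=0.05$, we have $q=1/2$ and $\lambda\approx0.426$. The price decays roughly as $e^{-0.213r}$. The largest dimension of a linear family with a consistent exact test is $N-5$.

For a single effect in a balanced $2^2$ factorial experiment at the same level, $q=3/4$ and $\lambda\approx0.144$. The price decays roughly as $e^{-0.072r}$, and consistency first becomes possible at $r=11$. Exactness costs more here because smaller arms hide outliers more easily.

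\section{Discussion}\label{s:disc}

The exactness guarantee of the studentized FRT can be extended to all but a slowly growing number of dimensions of the weak null hypothesis, and Theorem \ref{t:main} gives the cost of going further.

The results have three limitations. First, they are not yet a practical procedure. We give no algorithm for $c_N$, and the bound in Theorem \ref{t:upper}(iii) is crude for moderate $r$. Second, the power statements concern reference populations, in which outcomes are unrelated to the strata. If a few strata carry most of the effect or the variance, $G_2$ can fail and the test can lose substantial power, although it stays exact. Third, the upper bound uses $\alpha\le0.05$ through Lemma \ref{l:beta}, and we do not claim the same exponent at larger levels.

\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
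\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelem}{A\arabic{lem}}

Section \ref{a:lem} collects lemmas, Section \ref{a:main} proves the theorems, and Section \ref{a:other} proves the remaining results. We often use one consequence of \eqref{e:cov}: for fixed numbers $a_1,\ldots,a_N$, their mean over arm $j$ has expectation $\sum_ia_i/N$ and variance $O(\sum_ia_i^2/N^2)$.

\section{Lemmas}\label{a:lem}

\begin{lem}[Corollary 2.2 of \citealp{Fog}]\label{l:fog}
Let $\xi\sim\cN(0,I_m)$ and $\xi'\sim\cN(0,\Gamma)$ with $\Gamma\preceq I_m$. If $\mathcal K$ is closed and convex and $\PP(\xi\in\mathcal K)\ge1/2$, then $\PP(\xi'\in\mathcal K)\ge\PP(\xi\in\mathcal K)$.
\end{lem}

The next lemma is the reason that several hidden outliers cost no more in the exponent than one. Its proof counts sign changes in the manner of \citet{vZ}. See \citet{FR} for related log-concavity properties.

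\begin{lem}\label{l:beta}
For $k=0,\ldots,K$, we have $\beta(k\lambda)\le\min(\alpha/q^k,\,1/2)$.
\end{lem}

\begin{proof}
\emph{Step 1: extending $\beta$ to a distribution function.} The density of $\chi^2_{m+2}(s)$ at $y$ is
\[
g(y,s)=\frac{y^{m/2}e^{-(y+s)/2}}{2^{m/2+1}}\sum_{l\ge0}\frac{(sy/4)^l}{l!\,\Gamma(m/2+1+l)}.
\]
Write $\beta$ as a Poisson mixture of central tail probabilities. Recall that $\PP(\chi^2_{n+2}>c)-\PP(\chi^2_n>c)$ is twice the $\chi^2_{n+2}$ density at $c$. This gives
\begin{equation}\label{e:beta}
\beta'(s)=g(c,s),\qquad\beta(s)=\int_c^\infty g(y,s)\,dy-2g(c,s).
\end{equation}
The series converge absolutely for all real $s$, and we use them to extend $\beta$, $g$ and \eqref{e:beta} to $s<0$.

Let $0<\kappa_1<\kappa_2<\cdots$ be the positive zeros of the Bessel function $\mathcal J=\mathcal J_{m/2}$. Its product formula shows that $\beta'(s)$ is a positive multiple of $e^{-s/2}\prod_l(1+sc/\kappa_l^2)$. Hence, with $s_*=-\kappa_1^2/c$,
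\begin{equation}\label{e:third}
\beta'>0\quad\text{and}\quad(\log\beta')'''>0\qquad\text{on }(s_*,\infty).
\end{equation}
Since $g(c,s_*)=0$, substituting $y=y(u)=cu^2/\kappa_1^2$ in \eqref{e:beta} shows that $\beta(s_*)$ is a positive multiple of
\[
\int_{\kappa_1}^\infty\big\{y(u)^{(m+1)/4}e^{-y(u)/2}\big\}\,u^{1/2}\mathcal J(u)\,du.
\]
The factor in braces is positive, and it decreases because $y(u)\ge c>m\ge(m+1)/2$. For Bessel order at least $1/2$, the areas of successive arches of $u^{1/2}\mathcal J(u)$ are nonincreasing \citep{Makai}. The arch starting at $\kappa_1$ is negative, so $\int_{\kappa_1}^vu^{1/2}\mathcal J(u)\,du\le0$ for all $v\ge\kappa_1$. Integration by parts gives $\beta(s_*)\le0$. As $\beta(0)=\alpha$, there is $s_0\in[s_*,0)$ with $\beta(s_0)=0$, and $\beta$ increases from $0$ to $1$ on $(s_0,\infty)$.

\emph{Step 2: $\Phi^{-1}\circ\beta$ is concave on $(s_0,\infty)$.} If not, slightly lowering a chord gives an increasing affine function $a$ such that $\beta-\Phi\circ a$ has signs $+,-,+$ at three increasing points. This difference is negative at $s_0$ and tends to zero at infinity. Its derivative therefore has signs $+,-,+,-$ at four increasing points. The derivative is positive again for large $s$, since $\beta'(s)\ge\beta'(0)e^{-s/2}$ for $s\ge0$. Thus $\log\beta'-\log(\Phi\circ a)'$ has at least four zeros. The second logarithm is quadratic, so Rolle's theorem contradicts \eqref{e:third}.

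Put $z=-\Phi^{-1}(\alpha)$ and $d=\Phi^{-1}(\alpha/q)+z$. For integers $k\ge0$, Step 2 and the concavity of $\log\Phi$ give
\[
\beta(k\lambda)\le\Phi(kd-z)\le\alpha\{\Phi(d-z)/\alpha\}^k=\alpha/q^k.
\]
It remains to show that $Kd\le z$.

\emph{Step 3: $Kd\le z$.} The Normal hazard $M(y)=\Phi'(y)/\Phi(-y)$ is convex with $0<M'<1$ \citep{Samp}. Put $\Lambda=\log(1/\alpha)=\log2+\int_0^zM$ and $t=z\log2/\Lambda$. As a function of $z>0$, $\Lambda-zM(z)$ decreases, and it is negative when $\alpha=0.05$. So $t$ decreases in $z$ over the range $\alpha\le0.05$. Evaluating at $\alpha=0.05$ gives, throughout this range,
\[
z\ge1.64,\qquad M(z)\ge2.06,\qquad t\le0.39,\qquad M(0)\le0.80.
\]
Therefore $z\{M(z)-M(0)-t\}/2\ge0.71>\log2$. Convexity gives $\Lambda\le\log2+z\{M(0)+M(z)\}/2$, and so $\Lambda\le z\{M(z)-t/2\}$. Consequently
\[
\log\frac{\Phi(t-z)}\alpha=\int_{z-t}^zM\ge t\{M(z)-t/2\}\ge\frac{t\Lambda}z=\log2.
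\]
Because $1<1/q\le2$, concavity of $\log\Phi$ now yields $d\le t\log(1/q)/\log2=z\log(1/q)/\Lambda$. Finally, $K\log(1/q)\le\Lambda$ by the definition of $K$.
\end{proof}

The lower bound needs a unit whose row of $Z$ is a short, well-spread combination of all rows. We repeatedly delete rows of high leverage, as in \citet{DV}, and then average over the rounds.

\begin{lem}\label{l:spread}
Fix $r$, and let $Z$ be an $N\times r$ matrix with rows $Z_i$ and with $1_N$ in its column space. There are a unit $i_0$ and a vector $u\in\RR^N$ such that, uniformly in $Z$,
\[
\sum_iu_iZ_i=NZ_{i_0},\qquad\sum_iu_i=N,\qquad\sum_iu_i^2\le\{r+o(1)\}N,\qquad\max_iu_i^2=o(N).
\]
\end{lem}

\begin{proof}
Let $L=\lfloor N^{1/4}\rfloor$ and $I_1=\{1,\ldots,N\}$. Given $I_l$, set the rows of $Z$ outside $I_l$ to zero, and let $P^l$ be the orthogonal projection onto the resulting column space. Put $I_{l+1}=\{i\in I_l:P^l_{ii}\le1/L\}$. The trace of $P^l$ is at most $r$, so $|I_L|\ge N-rL^2$.

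Let $P=L^{-1}\sum_{l=1}^LP^l$, so that $0\preceq P\preceq I_N$ and $P$ has trace at most $r$. Some $i_0\in I_L$ has $P_{i_0i_0}\le r/|I_L|=\{r+o(1)\}/N$. Put $u_i=NP_{ii_0}$. Since $i_0$ belongs to every $I_l$, we have $\sum_iP^l_{ii_0}Z_i=Z_{i_0}$ for each $l$. This gives the first claim. The second follows because $1_N$ lies in the column space. For the third, $\sum_iu_i^2=N^2(P^2)_{i_0i_0}\le N^2P_{i_0i_0}$.

For each $i$, the entry $P^l_{ii}$ exceeds $1/L$ in at most one round, because it is zero afterward. Hence $P_{ii}\le2/L$, and $u_i^2\le N^2P_{ii}P_{i_0i_0}=O(N/L)$.
\end{proof}

The next lemma reduces an arbitrary table, on the event $G_1$, to a regular table plus finitely many hidden outliers. Primes mark quantities belonging to a table $Y'$.

\begin{lem}\label{l:clean}
Take any sequence of tables with $N\to\infty$. Along some subsequence, either $\PP(G_1)\to0$ or the following holds. There are a fixed integer $n\ge0$, sets $O$ of $n$ units, nonempty events $E$ determined by $(W_i)_{i\in O}$, and tables $Y'$ with $Y_i'=Y_i$ for $i\notin O$, such that
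\begin{itemize}
\item[(i)] $G_1\subseteq E$, the tables $Y$ and $Y'$ give the same data on $E$, and $\limsup\PP(E)\le q^n$;
\item[(ii)] for each $j$, $S'(j,j)>0$ and $\max_i\{Y'_i(j)-\bar Y'(j)\}^2/\{NS'(j,j)\}\to0$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $j$. Delete units one at a time, always removing one whose $Y_i(j)$ is farthest from the mean of those remaining. After $k$ deletions, let $\bar y_k$ be this mean and $V_k$ the sum of squared deviations. Let $\rho_k$ be the largest squared deviation divided by $V_k$, with $0/0=0$. Pass to a diagonal subsequence along which $\rho_k$ converges for every $k$ and $j$. Let $k_j\le\infty$ be the first $k\ge0$ with limit zero.

Fix a finite $n'\le k_j$. We claim that, for large $N$, $G_1$ forces the first $n'$ deleted units out of arm $j$. Otherwise, let the first of them that lies in arm $j$ be the $(k+1)$-th deleted, where $k<k_j$. All units in arm $j$ survive the first $k$ deletions. So their residual sum of squares is at most $V_k$, and one of their outcomes is within $(V_k/N_j)^{1/2}$ of $\bar y_k$. One of them is also at distance $(\rho_kV_k)^{1/2}$ from $\bar y_k$. Hence
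\[
\max_{i:W_i=j}|e_i|\ge V_k^{1/2}\big(\rho_k^{1/2}-N_j^{-1/2}\big)/2.
\]
Since $\rho_k$ has a positive limit, this violates $G_1$ for large $N$, proving the claim.

If some $k_j$ is infinite, then $\limsup\PP(G_1)\le q^{n'}$ for every $n'$, so $\PP(G_1)\to0$. Otherwise let $O_j$ contain the first $k_j$ units deleted for arm $j$. Put
\[
O=\bigcup_jO_j,\qquad E=\{W_i\ne j\text{ for all $j$ and all }i\in O_j\}.
\]
Pass to a subsequence on which $|O|=n$ is constant. Each unit in $O$ must avoid at least one arm, so $\limsup\PP(E)\le q^n$. If $E$ is empty or some $V_{k_j}$ is zero along a subsequence, then $G_1$ is eventually empty along it. In the remaining case, form $Y'$ by replacing $Y_i(j)$ with $\bar y_{k_j}$ for $i\in O_j$. Then (i) holds, and (ii) follows from $\rho_{k_j}\to0$.
\end{proof}

\begin{lem}\label{l:clt}
Let $Y'$ and $E$ be as in Lemma \ref{l:clean}, and compute all statistics from $Y'$. Put $\Sigma=C\diag\{S'(j,j)/N_j\}C\tp$ and $b_N=\Sigma^{-1/2}(C\bar Y'-x)$. The following hold along a subsequence.
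\begin{itemize}
\item[(i)] Uniformly in $y$, $\|y\|=\{1+o_p(1)\}|\Sigma^{-1/2}y|$. Also, $\Sigma^{-1/2}(C\hY-x)-b_N$ converges in distribution to $\cN(0,\Gamma)$ for some $\Gamma\preceq I_m$. Both statements remain true conditional on $E$.
\item[(ii)] Fix $r$ and a nonempty proper set $A$ of strata with $\sum_{i\notin A}\tau_i'=0$. There are bounded constants $v_N$ and random vectors $\eta_N$ such that
\[
\Sigma^{-1/2}B_A=b_N+\eta_N+o_p(1),\quad\EE\eta_N=0,\quad\Cov(\eta_N)\preceq v_NI_m,\quad\hat v_A=v_N+o_p(1).
\]
\end{itemize}
\end{lem}

\begin{proof}
Define
\[
U_i(j)=\frac{Y_i'(j)-\bar Y'(j)}{S'(j,j)^{1/2}},\qquad\xi_j=N_j^{-1/2}\sum_{i:W_i=j}U_i(j),\qquad R=\Sigma^{-1/2}C\diag\{S'(j,j)/N_j\}^{1/2}.
\]
Then $RR\tp=I_m$. Pass to a subsequence along which $R$ and the covariance matrix of the table $U$ converge.

(i) Proposition \ref{p:known} applies to $U$. It gives $\hat S(j,j)/S'(j,j)\to1$ in probability, which proves the first statement. It also shows that $\xi=(\xi_j)$ has a centered Normal limit, with covariance at most $I_J$ by \eqref{e:cov}. The second statement follows from $\Sigma^{-1/2}(C\hY-x)-b_N=R\xi$.

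For the conditional statements, generate $W$ by placing the units uniformly into $N$ positions labeled by arms. Independently draw positions for the units of $O$ from their law given $E$, and move these units there by successive swaps. The result has the law of $W$ given $E$, and it differs from $W$ in at most $2n$ entries. Since $\max_{i,j}U_i(j)^2=o(N)$, the swaps change $\xi$ and the sample variances of $U$ by $o(1)$.

(ii) Let $\zeta_j=N_j^{-1/2}\sum_{i:W_i=j}w_iU_i(j)$, and let $\bar w_j=o_p(1)$ be the mean of the $w_i$ in arm $j$. Then $\Sigma^{-1/2}B_A=R(\zeta_j-\bar w_j\xi_j)_{j=1}^J=R\zeta+o_p(1)$. Using first $\sum_iw_i=0$ and then $\sum_{i\notin A}\tau'_i=0$,
\[
R\,\EE\zeta=\Sigma^{-1/2}N^{-1}\sum_iw_i\tau_i'=\Sigma^{-1/2}N^{-1}\sum_i\tau_i'=b_N.
\]
Put $\eta_N=R(\zeta-\EE\zeta)$, $v_{Nj}=\sum_iw_i^2U_i(j)^2/(N-1)$ and $v_N=\max_jv_{Nj}$. The $w_i$ are bounded, and so is $v_N$. Applying \eqref{e:cov} to the table $w_iU_i(j)$ gives $\Cov(\zeta)\preceq v_NI_J$.

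The mean of $w_i^2U_i(j)^2$ over arm $j$ has variance $O(\max_iU_i(j)^2/N)=o(1)$, so it equals $v_{Nj}+o_p(1)$. The sample mean and variance of $U$ in arm $j$ tend in probability to $0$ and $1$. Hence the $j$-th ratio in $\hat v_A$ is $v_{Nj}+o_p(1)$.
\end{proof}

\begin{lem}\label{l:ref}
In every reference population, $\PP(G_1)\to1$, and $\PP\{\phiF_N\ne1(X^2>t_N)\}\to0$ for any constants $t_N\to c$.
\end{lem}

\begin{proof}
Four moments give $\max_ie_i^2=O_p(N^{1/2})$, while each $\hat S(j,j)$ has a positive limit. This proves the first claim. By the strong law, the table almost surely meets all conditions of Proposition \ref{p:known}. The FRT $p$-value therefore differs by $o_p(1)$ from the $\chi^2_m$ tail probability at $X^2$. Given $W$, the arms are independent i.i.d.\ samples. So every subsequence has a further subsequence along which $X^2$ diverges in probability or converges to a noncentral $\chi^2_m$ law. Such a law has no atom at $c$.
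\end{proof}

\section{Proofs of the Main Theorems}\label{a:main}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Since $q\beta(s)>\alpha$, we may fix $c'>c$ such that
\[
\gamma=q\,\PP\{\chi_m^2(s)>c'\}-\alpha>0.
\]

\emph{Step 1: forgone rejections cost power.} Choose $\mu^0$ with $C\mu^0=x$. For $\theta\in\RR^m$, put
\[
\Sigma_0=C\diag(1/N_j)C\tp,\qquad\mu(\theta)=\diag(1/N_j)C\tp\Sigma_0^{-1/2}\theta,\qquad T=\Sigma_0^{-1/2}(C\hY-x).
\]
Then $C\mu(\theta)=\Sigma_0^{1/2}\theta$ and $\sum_jN_j\mu_j(\theta)^2=|\theta|^2$. Let $\PP_\theta$ be the law of the data when $Y_i=\mu^0+\mu(\theta)+g_i1_J$, with the $g_i$ i.i.d.\ $\cN(0,1)$. Under $\PP_\theta$ we have $T\sim\cN(\theta,I_m)$, and $d\PP_\theta/d\PP_0=\exp(\theta\tp T-|\theta|^2/2)$. The average of this ratio over the sphere $|\theta|=1$ is $\ell(|T|^2)$, where $\ell$ is strictly increasing and depends only on $m$.

Let $\phi^0=1(|T|^2>c)$ and $\psi=(1-\phi_N)1(|T|^2>c')$. When $\theta=0$, every $\tau_i$ is zero, so $\EE_0\phi_N\le\alpha=\EE_0\phi^0$. Some unit vector $\theta_N$ does at least as well as the spherical average, and thus
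\begin{align}
\EE_{\theta_N}(\phi^0-\phi_N)&\ge\EE_0\big[(\phi^0-\phi_N)\,\ell(|T|^2)\big]\nonumber\\
&\ge\EE_0\big[(\phi^0-\phi_N)\{\ell(|T|^2)-\ell(c)\}\big]\ge\{\ell(c')-\ell(c)\}\,\EE_0\psi.\label{e:np}
\end{align}
The last step uses that the integrand before it is nonnegative. The means $\mu^0+\mu(\theta_N)$ converge, so they define a reference population with constant effects. In it, $X^2=|T|^2+o_p(1)$. By Lemma \ref{l:ref}, we may replace $\phi^0$ by $\phiF_N$ on the left of \eqref{e:np} with error $o(1)$.

\emph{Step 2: a hidden outlier forces forgone rejections.} Take $i_0$ and $u$ from Lemma \ref{l:spread}. Let $\vartheta$ be a multiple of $\Sigma_0^{-1/2}C_{j_0}$ with $|\vartheta|^2=s$, and put $\nu=\mu(\vartheta)$. Then $C\nu=\kappa C_{j_0}$ for a scalar $\kappa$. Let $Q$ be the law of the data from the table
\[
Y_i=\mu^0+u_i\nu+g_i1_J.
\]
Subtract $N\kappa$ from the single entry $Y_{i_0}(j_0)$. The new table has effects $\kappa\{u_i-N1(i=i_0)\}C_{j_0}$, so it satisfies $H_0(Z_N)$ for every value of the $g_i$. The two tables give the same data on $E=\{W_{i_0}\ne j_0\}$. Exactness therefore implies $\EE_Q\{\phi_N1(E)\}\le\alpha$.

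Let $\bar u_j$ be the mean of the $u_i$ in arm $j$. It has expectation $1$ and variance $O(1/N)$. Under $Q$ and given $W$, the vector $T$ is Normal with covariance $I_m$ and mean $\sum_j\Sigma_0^{-1/2}C_j\nu_j\bar u_j$. The vectors $\Sigma_0^{-1/2}C_j\nu_j$ are bounded and sum to $\vartheta$, so this mean is $\vartheta+o_p(1)$. Since $\PP(E)\to q$,
\begin{equation}\label{e:gamma}
\EE_Q\psi\ge Q(|T|^2>c',\,E)-\alpha\to\gamma.
\end{equation}

\emph{Step 3: changing the measure.} Given $W$, the observed outcomes under $Q$ and $\PP_0$ are Normal vectors with covariance $I_N$. The squared distance between their means is
\[
\rho^2=\sum_jN_j\nu_j^2\cdot\frac1{N_j}\sum_{i:W_i=j}u_i^2.
\]
By Lemma \ref{l:spread}, each arm mean of the $u_i^2$ has expectation at most $r+o(1)$ and variance $O(\sum_iu_i^4/N^2)=o(1)$. Hence $\rho^2\le sr+o_p(1)$. The Neyman--Pearson lemma gives
\[
\EE_0(\psi\mid W)\ge\Phi\big[\Phi^{-1}\{\EE_Q(\psi\mid W)\}-\rho\big].
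\]
The function $\Phi$ is Lipschitz, and $y\mapsto\Phi\{\Phi^{-1}(y)-(sr)^{1/2}\}$ is increasing and convex on $[0,1]$. Jensen's inequality and \eqref{e:gamma} yield
\[
\liminf_N\EE_0\psi\ge\Phi\{\Phi^{-1}(\gamma)-(sr)^{1/2}\}.
\]
With \eqref{e:np}, this proves the theorem for $a=\ell(c')-\ell(c)$ and $b=\Phi^{-1}(\gamma)$. The argument is unchanged along a subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
(i) If $c_N=\infty$, the test never rejects. Otherwise, for each null table, $\PP(X^2>c_N,G)=\lim_{t\downarrow c_N}\PP(X^2>t,G)\le\alpha$.

(ii) Fix $t>c$. It suffices to prove that
\[
\alpha^*=\limsup_N\ \sup_{H_0(Z_N)}\PP(X^2>t,\,G)<\alpha.
\]
Choose a subsequence of null tables along which the probability tends to $\alpha^*$. We pass to further subsequences freely. Apply Lemma \ref{l:clean}. If $\PP(G_1)\to0$, then $\alpha^*=0$. If $n>K$, then $\alpha^*\le q^n<\alpha$.

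Suppose then that $n\le K$. Let $A$ be the set of strata meeting $O$, which we may take to be fixed, and put $k=|A|\le n$. Because $k\le K<r$, the set $A$ is proper. Outside $A$ the tables $Y$ and $Y'$ agree, so $\sum_{i\notin A}\tau_i'=0$. Since $G\subseteq E$, we have
\[
\PP_Y(X^2>t,\,G)=\PP_{Y'}(X^2>t,\,G,\,E),
\]
where the subscript names the table generating the data. From now on we use $Y'$ and the notation of Lemma \ref{l:clt}. We may assume that $|b_N|^2\to s\in[0,\infty]$. If $k=0$, then $b_N=0$.

\emph{Case 1: $s\le k\lambda$.} We may assume that $b_N\to b$. Fix $t'\in(c,t)$. By Lemma \ref{l:clt}(i), applied conditionally on $E$,
\[
\alpha^*\le q^k\,\PP(|b+\xi'|^2>t'),\qquad\xi'\sim\cN(0,\Gamma).
\]
Lemma \ref{l:beta} gives $\PP\{\chi^2_m(s)>t'\}<\beta(k\lambda)\le1/2$. So Lemma \ref{l:fog} applies to the ball $\{y:|b+y|^2\le t'\}$. Using Lemma \ref{l:beta} again,
\[
\alpha^*\le q^k\,\PP\{\chi^2_m(s)>t'\}<q^k\beta(k\lambda)\le\alpha.
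\]

\emph{Case 2: $s>k\lambda$.} Here $1\le k\le K$, so $G_2$ includes the check for $A$. By Lemma \ref{l:clt}, this check implies
\[
|b_N+\eta_N|\le(k\lambda)^{1/2}-(v_N/\alpha)^{1/2}+o_p(1).
\]
The excess of $|b_N|$ over $(k\lambda)^{1/2}$ is eventually bounded away from zero. Outside an event of vanishing probability, the check therefore forces
\[
b_N\tp\eta_N/|b_N|<-(v_N/\alpha)^{1/2}.
\]
The left side has mean zero and variance at most $v_N$. Cantelli's inequality gives $\alpha^*\le\alpha/(1+\alpha)<\alpha$.

(iii) By part (ii) and Lemma \ref{l:ref}, $\PP(\phi_N\ne\phiF_N)\le\PP(G_2\text{ fails})+o(1)$. Fix $A$ with $|A|=k$. Within each arm, the mean $\bar w_j$ of the $w_i$ tends to zero in probability, and their mean square tends to $k/(r-k)$. Given $W$,
\[
B_A=\sum_j\frac{C_j}{N_j}\sum_{i:W_i=j}(w_i-\bar w_j)\varepsilon_i(j)
\]
is a sum of independent terms, and the weights $w_i-\bar w_j$ are bounded. The central limit theorem and the law of large numbers give $\|B_A\|^2\to\{k/(r-k)\}\chi_m^2$ in distribution and $\hat v_A\to k/(r-k)$ in probability. The check for $A$ thus fails with limiting probability $\PP[\chi_m\ge\{\lambda(r-k)\}^{1/2}-\alpha^{-1/2}]$. A union bound completes the proof.
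\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Theorem \ref{t:lower} gives $\Delta(r)>0$, and $\liminf_rr^{-1}\log\Delta(r)\ge-s/2$ for every $s>\lambda$. Theorem \ref{t:upper} bounds $\Delta(r)$ by the sum in its part (iii). Since $K$ and $m$ do not depend on $r$, that sum is $\exp\{-\lambda r/2+O(r^{1/2})\}$.
\end{proof}

\section{Proofs of Other Results}\label{a:other}

\begin{proof}[Proof of Corollary \ref{c:free}]
If $r_N$ is bounded along a subsequence, Theorem \ref{t:lower} gives $\mathcal L(\phi)>0$.

Suppose $r_N\to\infty$. For each fixed number of strata exceeding $K$, the constants $c_N$ tend to $c$. We can therefore let the number of strata $r\le\min(r_N,N)$ diverge so slowly that $c_N\to c$ still holds. Use the test \eqref{e:test}, never rejecting while $r\le K$. Padding $Z_N$ with zero columns makes its order $r_N$. By Lemma \ref{l:ref}, it suffices to show that $\PP(G_2)\to1$ in every reference population.

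Let $\mathcal S_h$ be the set of units in stratum $h$. The residuals sum to zero in each arm, so
\[
B_A=\frac1{1-\omega_A}\sum_{h\in A}D_h,\qquad D_h=\sum_j\frac{C_j}{N_j}\sum_{i\in\mathcal S_h:\,W_i=j}e_i,
\]
where the first sum is over the strata in $A$. Given $W$, each innermost sum is a linear combination of independent errors whose squared coefficients total at most $|\mathcal S_h|\le2N/r$. Hence $\EE|N^{1/2}D_h|^4=O(r^{-2})$ uniformly in $h$. Summing over $h$ gives $\max_hN^{1/2}|D_h|=o_p(1)$, and so $\max_{|A|\le K}\|B_A\|=o_p(1)$.

Likewise, $N^{-1}\sum_{i\in\mathcal S_h}|\varepsilon_i|^2$ has second moment $O(r^{-2})$, so $\max_hN^{-1}\sum_{i\in\mathcal S_h}e_i^2=o_p(1)$. For $|A|\le K$, the weights outside $A$ are $O(1/r)$. Thus $\max_{|A|\le K}\hat v_A=o_p(1)$, and $\PP(G_2)\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cons}]
(i) Write $\tau_i=a_iC_{j_0}$. Choose a set $I$ of at most $r$ units whose rows span the row space of $Z_N$. There are scalars $d_i$ with $\sum_{i\in I}d_iZ_i=\sum_{i=1}^Na_iZ_i$. Subtracting $d_i$ from $Y_i(j_0)$ for $i\in I$ produces a table satisfying $H_0(Z_N)$. It gives the same data as the original table on $E=\{W_i\ne j_0\text{ for all }i\in I\}$. Therefore $\EE\phi_N\le\alpha+1-\PP(E)$, and $\liminf\PP(E)\ge q^r$.

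(ii) Reject if $\phiF_N=1$, the check $G_1$ passes, and $\|C\hY-x-B_A\|>N^{1/4}$ for every set $A$ of $r-1$ strata. Take any subsequence of null tables and apply Lemma \ref{l:clean}. If $\PP(G_1)\to0$ or $n\ge r$, the limiting rejection probability is at most $q^r$. Otherwise, along a further subsequence, $O$ misses a fixed stratum. Let $A$ contain all the other strata. Both parts of Lemma \ref{l:clt} apply, and they give $\|C\hY-x-B_A\|=O_p(1)$ for the table $Y'$. The rejection probability then tends to zero.

The worst-case rejection probability thus has limit superior at most $q^r<\alpha$. The test is exact for all large $N$, and for the finitely many other $N$ we never reject. In a reference population with $\lim C\mu_N\ne x$, the ratio $X^2/N$ has a positive limit in probability, while $\|B_A\|=O_p(1)$ as in the proof of Theorem \ref{t:upper}(iii). Lemma \ref{l:ref} now shows that the power tends to one.
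\end{proof}

\end{document}
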